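\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}

\title{Every Nonnegative Lower Semicomputable Number Is the Zero-Error Capacity of a Finite-State Channel with Known Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche and Deppe asked whether the zero-error capacity of a discrete memoryless channel can be a non-computable number. We consider the same question with one step of memory. The channel is $y_t=f(x_t,s_{t-1},s_t)$, where all alphabets are finite, the states are arbitrary, and the receiver knows the initial state. We show that every nonnegative lower semicomputable real number is the zero-error capacity of such a channel. The channels constructed have supermultiplicative code sizes, and under this condition no other values occur. In particular, there is one finitely described channel whose zero-error capacity is not computable, although its ordinary capacity with independent uniform states is computable. Memoryless channels and channels with unknown initial state are not covered.
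\end{abstract}

\section{Introduction}

Shannon defined the zero-error capacity $C_0$ of a discrete memoryless channel (DMC) in 1956 \cite{S56}. It is the supremum of the rates of finite codes, so a computer can approach it from below. Whether a computer can also approach it from above is open, see \cite{AL06}. Ahlswede \cite{A70} showed that the zero-error problem is equivalent to the maximal error problem for 0-1 arbitrarily varying channels (AVCs). These are the channels $y_t=f(x_t,s_t)$ with an arbitrary state sequence.

Boche and Deppe \cite{BD} proved that $C_0$ is not a Banach--Mazur computable function of the transition probabilities. Their proof rests on the impossibility of deciding whether a computable probability is zero. It does not produce a channel whose capacity is a non-computable number, and they ask whether one exists. For such a channel, not even an algorithm written for it alone could produce matching achievability and converse bounds.

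In this paper the output of Ahlswede's channel may also depend on the previous state:
\begin{equation}\label{model}
y_t=f(x_t,s_{t-1},s_t).
\end{equation}
The receiver knows $s_0$. There is no feedback, and there are no constraints on inputs or states. We prove that \emph{every nonnegative number that a computer can approach from below is exactly the zero-error capacity of a channel \eqref{model}} (Theorem~\ref{main}). Examples are $\pi$, Chaitin's $\Omega$, and a number whose digits list the halting problem. Each channel is a finite table, so the complexity is not hidden in real parameters.

Zero-error coding with memory has been studied in \cite{ACZ98} and, with feedback, in \cite{ZP10}. For vanishing error, Elkouss and P\'erez-Garc\'ia \cite{EP18} showed that the capacity of finite-state channels cannot be approximated. Douglas and Mghirbi used their construction to realize every lower semicomputable number in $[0,1]$; see the account in \cite[Section~1]{Wy}. That construction relies on long-term memory. For \eqref{model} with independent uniform states, the ordinary capacity is always computable (Remark~\ref{ordinary}).

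Lower semicomputable numbers also describe the capacities of Gaussian relay networks, by a theorem of Wydaeghe \cite{Wy}. From that paper we take the idea of testing ever longer prefixes of a number on geometrically decreasing parts of a block. An earlier theorem of this kind is the description of the entropies of multidimensional shifts of finite type \cite{HM10}. Our source of undecidability is the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} due to Bowen, Chapman and Vidick \cite{BCV}.

Section~\ref{basic} contains the definitions and the results that we quote. In Section~\ref{dep} we show that zero-error codes can be forced to describe permutations of the time axis. The number of faults in these permutations is at most proportional to the loss in code size, measured in bits. This is what makes exact values possible. Section~\ref{tests} gives tests of polynomial size for the halting problem, and Section~\ref{univ} combines infinitely many of them into one finite set of rules. The main theorem follows in Section~\ref{values}. Section~\ref{concl} discusses what remains open.

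\section{Basic Definitions and Results}\label{basic}

Logarithms are binary and $[n]=\{1,\dots,n\}$. The symbol $\poly$ denotes a fixed polynomial, which may change from line to line. We write $|TM|$ for the description length of a Turing machine $TM$. Halting always refers to the empty input.

\begin{Definition}
A real number $v$ is \emph{lower semicomputable} if it is the limit of a computable nondecreasing sequence of rational numbers. A \emph{program for $v$} is a binary word $\xi$, $|\xi|\ge2$, on which a fixed universal machine prints such a sequence. The number $v$ is \emph{computable} if both $v$ and $-v$ are lower semicomputable.
\end{Definition}

\begin{Definition}
A \emph{0-1 AVC with memory one} $\W$ consists of finite sets $\mathcal X,\mathcal Y,\mathcal S$, a map $f:\mathcal X\times\mathcal S\times\mathcal S\to\mathcal Y$ and an initial state $s_0$. It acts by \eqref{model}. Two words in $\mathcal X^n$ are \emph{confusable} if they give the same output for some two state sequences that start in $s_0$. Let $M(\W,n)$ be the largest size of a set of pairwise non-confusable words, and put
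\[
C_0(\W)=\liminf_{n\to\infty}\tfrac1n\log M(\W,n).
\]
We call $\W$ \emph{supermultiplicative} if $M(\W,n+n')\ge M(\W,n)M(\W,n')$ for all $n,n'$.
\end{Definition}

If $s_1,s_2,\dots$ are independent and uniform, then $\W$ is a finite-state channel with rational transition probabilities, and $C_0(\W)$ is its zero-error capacity. For supermultiplicative $\W$, Fekete's lemma gives the same formula as for a DMC:
\begin{equation}\label{fekete}
C_0(\W)=\lim_n\tfrac1n\log M(\W,n)=\sup_n\tfrac1n\log M(\W,n).
\end{equation}

We use the following known results. Here $\tr$ is the normalized trace and $\|X\|_2^2=\tr X^*X$.

\begin{Theorem}\label{tools}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] If $A\subseteq\F^d$ contains at least $|A|^3/K$ quadruples with $a_1+a_2=a_3+a_4$, then a coset of some subspace $H$ with $|H|\le|A|$ contains at least $(2K)^{-C}|A|$ points of $A$.
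\item[(ii)] If a trilinear form $T$ over $\F$ satisfies $\Pr_{x,x'}[T(x,x',\cdot)=0]\ge2^{-k}$, then $T$ vanishes on a product of three subspaces of codimension at most $C(k+1)$.
\item[(iii)] A linear map from a subspace of $\F^n$ to $\F^n$ that preserves Hamming weight is the restriction of a coordinate permutation.
\item[(iv)] If positive semidefinite matrices $A_\gamma$ satisfy $\sum_\gamma A_\gamma=I$ and $\sum_\gamma\|A_\gamma\|_2^2\ge1-\varepsilon$, then there are orthogonal projections $P_\gamma$ on the same space with $\sum_\gamma P_\gamma=I$ and $\sum_\gamma\|A_\gamma-P_\gamma\|_2^2\le9\varepsilon$.
\item[(v)] There are coordinates $j(1),\dots,j(2m-1)$ such that every permutation of $\{0,1\}^m$ can be carried out in $2m-1$ steps, where step $l$ is a permutation that changes only coordinate $j(l)$. One may take $0,1,\dots,m-1,\dots,1,0$.
\end{enumerate}
\end{Theorem}

Part (i) combines the Balog--Szemer\'edi--Gowers theorem \cite{TV} with the polynomial Freiman--Ruzsa theorem \cite{GGMT}. Part (ii) is the linear bound on slice rank in terms of analytic rank \cite{AKZ,CM}; see \cite[Theorem~1.2]{La}. Parts (iii), (iv) and (v) are due to MacWilliams \cite{Mac}, de la Salle \cite{dlS} and Bene\v s \cite{Be}.

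A \emph{game} consists of integers $m,\Lambda\ge1$ and the following data:
\begin{itemize}
\item a question $x(a)$, a binary word, for each $0\le a<2^m$;
\item a set of \emph{readable} positions in $[\Lambda]$ for each question;
\item for each \emph{seed} $0\le r<2^{m-1}$, a set $\mathrm{Acc}_r\subseteq\F^\Lambda\times\F^\Lambda$ of accepted answers to the questions $x(2r)$ and $x(2r+1)$.
\end{itemize}
The game is \emph{tailored} if the elements of $\mathrm{Acc}_r$ with prescribed readable bits always form an affine subspace or the empty set. A \emph{strategy} assigns to each question $x$ orthogonal projections $P_{x,\gamma}$, $\gamma\in\F^\Lambda$, that sum to $I$, all on one finite-dimensional space. Its value is
\[
\E_r\sum_{(\gamma,\gamma')\in\mathrm{Acc}_r}\tr\big(P_{x(2r),\gamma}P_{x(2r+1),\gamma'}\big).
\]
In a \emph{permutation strategy} the $P_{x,\gamma}$ are the joint eigenprojections of signed permutation matrices $X_{x,1},\dots,X_{x,\Lambda}$, with eigenvalues $(-1)^{\gamma_i}$. These matrices square to $I$, those at readable positions are diagonal, and the $2\Lambda$ matrices belonging to any one seed commute.

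\begin{Theorem}[Bowen, Chapman and Vidick \cite{BCV}; see {\cite[Theorem~7.4]{BCLV}}]\label{bcv}
From a Turing machine $TM$ one can compute in polynomial time a description of a tailored game whose questions, readable positions and acceptance predicate can be evaluated in time $\poly(|TM|)$. If $TM$ halts, some permutation strategy has value $1$. Otherwise every strategy has value at most $1/2$.
\end{Theorem}

We have padded the answers to a common length with unconstrained bits. Both $m$ and $\Lambda$ are at most $\poly(|TM|)$.

\section{Zero-Error Capacity and Functional Dependencies}\label{dep}

\begin{Definition}
A \emph{dependency system} $\D$ consists of a finite alphabet $\A$ and finitely many pairs of maps $F_j,G_j$ on $\A$, written $F_j\to G_j$, with $F_1$ constant. The maps act on words letter by letter. A set $\mathcal C\subseteq\A^n$ is \emph{admissible} if $F_j(w)=F_j(w')$ implies $G_j(w)=G_j(w')$ for all $j$ and all $w,w'\in\mathcal C$. Let $c(\D)$ be the supremum of $\frac1n\log|\mathcal C|$ over all $n$ and all admissible $\mathcal C$.
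\end{Definition}

\begin{Lemma}\label{channel}
For every dependency system $\D$ and every integer $\nu\ge1$ there is a supermultiplicative 0-1 AVC $\W$ with memory one such that $C_0(\W)=c(\D)/\nu$.
\end{Lemma}

\begin{proof}
Let $\mathcal X=\A\cup\{\square,\#\}$. We first define an automaton that reads pairs $(u,u')\in\mathcal X^2$. Its states are $\top$ and the triples $(j,e,d)$ with $e\in\{0,1\}$ and $d\in\mathbb Z/\nu\mathbb Z$.
\begin{itemize}
\item In state $(j,e,0)$, on $u,u'\in\A$, it dies if $F_j(u)\ne F_j(u')$. Otherwise it moves to $(j,e',1)$, where $e'=1$ exactly when $e=1$ or $G_j(u)\ne G_j(u')$.
\item In state $(j,e,d)$ with $d\ne0$, on $(\square,\square)$, it moves to $(j,e,d+1)$.
\item In state $(j,0,0)$, on $(\#,\#)$, it dies.
\item In every other case it moves to $\top$.
\end{itemize}
The transitions are symmetric in $u$ and $u'$.

A channel state is $s=(i,\beta,q,u_0,u_1)$, with bits $i,\beta$, an automaton state $q$, and $u_0,u_1\in\mathcal X$. Let $i^-,q^-$ be the corresponding components of the previous state. On input $x$ the output consists of $(\beta,q,u_0,u_1)$, the letter of the applicable case below, and the extra data listed there.
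\begin{enumerate}
\item[(a)] If $\beta=0$, $x=u_i$, $i=i^-$, and $(u_0,u_1)$ takes $q^-$ to $q$: nothing.
\item[(b)] If $\beta=1$, $x=u_i$, $u_0\ne u_1$, and $(u_0,u_1)$ takes some $(j,0,0)$ to $q$: the bit $i^-$.
\item[(c)] Otherwise: $(x,i^-,i)$.
\end{enumerate}
Fix any $s_0$. We claim that two distinct words are confusable if and only if, for some $j$, the automaton survives to the end when started in $(j,0,0)$ at their first difference.

Suppose that it survives. Use equal states before the first difference. Then use case (b), followed by case (a), with $i=0$ for one word and $i=1$ for the other. The outputs agree.

Conversely, suppose that two state sequences give equal outputs. They differ at most in the bits $i$, and wherever these bits agree, so do the inputs. The first time at which the bits differ must fall under case (b), so it is the first difference of the words. After that only case (a) is possible, because (b) and (c) reveal $i^-$. The bits therefore stay different, and the states record a surviving run. This proves the claim.

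By the claim, the concatenation of two zero-error codes is a zero-error code. Hence $\W$ is supermultiplicative. For $w\in\A^n$ put $\bar w=w_1\square^{\nu-1}\cdots w_n\square^{\nu-1}\#$. A set of words $w$ is admissible exactly when the words $\bar w$ form a zero-error code. Products of admissible sets are admissible, so $C_0(\W)\ge c(\D)/\nu$.

We prove $\log M(\W,n)\le nc(\D)/\nu$ by induction on $n$. Take a code with at least two words and delete their common prefix. For two words with different first letters, the run with $j=1$ must die. Since $F_1$ is constant, they begin with $\bar w$ and $\bar w'$ for some $w,w'$ of equal length $n'\ge1$. Such pairs connect all the codewords, so $n'$ is the same for all of them. The words $w$ that occur form an admissible set. For each $w$, its continuations form a zero-error code of length at most $n-\nu n'$. The bound follows.
\end{proof}

Next we describe the combinatorial objects that admissible sets will encode.

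\begin{Definition}
A \emph{local system} $\Sigma$ has generators $z,\pi_1,\dots,\pi_k$ and a finite set of labels. Each label has an \emph{input symbol}, and some labels are \emph{rewarded}. There are finitely many rules for a point $t$, of the form
\[
\text{if }w_1t,\dots,w_dt\text{ have the labels }\lambda_1,\dots,\lambda_d,\text{ then }wt=t,
\]
or of the same form with the conclusion ``false''. Here $w,w_1,\dots,w_d$ are words in the generators and their inverses.

Let $\zeta$ be a word of $p$ input symbols. A \emph{$\zeta$-structure with $n_0$ blocks} assigns labels to the points of $[n]$, $n=pn_0$, and permutations of $[n]$ to the generators. Each of the $n_0$ consecutive blocks of $p$ points must have the input symbols $\zeta$, and $z$ must be the cyclic shift within each block. A point is \emph{defective} if a rule fails there. We write $R$ for the number of rewarded points and $D$ for the number of defective points.
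\end{Definition}

Functional dependencies were used to encode word problems in \cite{KY,Li}. The next proof also uses the classical tests for linearity and multiplicativity, and self-correction \cite{BLR,BGS}, here on sets of exponentially small density.

\begin{Lemma}\label{rigid}
For every local system $\Sigma$ there is a constant $K$ with the following property. Let $\zeta$ have length $p$, and let $v\ge0$ and $L\ge1$ satisfy:
\begin{enumerate}
\item[(a)] $R\le vn_0+LD$ for every $\zeta$-structure;
\item[(b)] $v$ is the supremum of $R/n_0$ over the $\zeta$-structures with $D=0$.
\end{enumerate}
Then for all positive integers $Q,B$ with $KL\log(1+1/Q)\le1$ there is a dependency system with
\begin{equation}\label{rate}
c(\D)=3p+p\log Q+\log B+v\log(1+1/Q).
\end{equation}
\end{Lemma}

\begin{proof}
For a structure on $[n]$, define matrices over $\F$ by $(P_wx)_t=x_{wt}$, and put $P_i=P_{\pi_i}$. Let $E_\lambda$ be the diagonal indicator matrix of the label $\lambda$. The premise of a rule has the indicator matrix $E=\prod_jP_{w_j}E_{\lambda_j}P_{w_j}^{-1}$. The \emph{matrix of the rule} is $E(I+P_w)$, or $E$ if the conclusion is ``false''. Its nonzero rows are the points at which the rule fails. Each column has at most two nonzero entries, and a basis of columns meets every nonzero row. Hence the number of failures is at most twice the rank.

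\emph{The system $\D$.} A word of length $n_0$ will carry a fixed finite family of vectors in $\F^n$, called tracks. These are $r,\rho_1,\dots,\rho_k$ and the \emph{data tracks}. The data tracks include $x,x',x''$ and $y_i,y_i',y_i''$ for $i\in[k]$. Further, for each rule we write the product of its matrix with $x$ as a sequence of steps, with one data track for each step. A step adds two earlier tracks, or applies one of $E_\lambda$, $P_z^{\pm1}$, $P_i^{\pm1}$ to an earlier track.

Let $\mathcal L_i$ list the pairs of tracks $(u,u^*)$ with the intended meaning $u^*=P_iu$. These are $(x,y_i)$, $(x',y_i')$, $(x'',y_i'')$, and one pair for each step that applies $P_i^{\pm1}$.

A letter of $\A$ describes one block. It contains $p$ labels with input symbols $\zeta$, and $p$ bits of every track. It also contains one integer in $[B]$ and, for each point, an integer in $[Q+1]$ if the point is rewarded and in $[Q]$ otherwise. We keep only the letters in which
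\begin{itemize}
\item $x''=xx'$ and $y_i''=y_iy_i'$, with coordinatewise products;
\item all steps other than $P_i^{\pm1}$ are carried out correctly;
\item the last track of every rule is zero.
\end{itemize}
These are conditions on a single block. The dependencies are
\begin{gather*}
\text{constant}\to\text{labels},\qquad (x,x')\to\text{data tracks},\qquad r\to\rho_i,\qquad \rho_i\to r,\\
r+u\to\rho_i+u^*\qquad\text{for }(u,u^*)\in\mathcal L_i.
\end{gather*}

Given a structure with $D=0$, let $r,x,x'$ and all the integers range freely. Put $\rho_i=P_ir$ and give the other tracks their intended values. The resulting set is admissible and has $2^{3n}Q^n(1+1/Q)^RB^{n_0}$ elements. By (b), this proves ``$\ge$'' in \eqref{rate}.

\emph{Converse.} Let $\mathcal C\subseteq\A^{n_0}$ be nonempty and admissible. All its words have the same labels, and $(r,x,x')$ determines every track. Let $S$ be the set of triples that occur, and write $|S|=2^{3n-\Delta}$. Then
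\begin{equation}\label{size}
\log|\mathcal C|\le3n-\Delta+n\log Q+n_0\log B+R\log(1+1/Q).
\end{equation}
We shall find permutations that, with these labels, give $D\le K(\Delta+1)$. Then (a) and \eqref{size} bound $\log|\mathcal C|$ by $1$ plus $n_0$ times the right side of \eqref{rate}. Applying this to powers of $\mathcal C$ finishes the proof.

All implied constants below depend only on $\Sigma$. A subset of a binary vector space is \emph{large} if its density is at least $2^{-O(\Delta+1)}$. We replace $S$ by a large subset a bounded number of times. Steps 1 to 3 are carried out for each $i\in[k]$.

\emph{Step 1: $\rho_i$ is affine in $r$.} Let $\delta$ be the current density of $S$. Call $r$ popular if it occurs in at least $\delta4^n/2$ triples. For some $x'$, at least $\delta4^n/2$ triples $(r,x,x')$ have popular $r$. Let $A$ be the set of pairs $(r,\rho_i)$ with popular $r$, and let $A'$ be the set of pairs $(x,y_i)$ for this $x'$. Both sets have at most $2^n$ elements.

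By $r+x\to\rho_i+y_i$, at least $\delta4^n/2$ pairs in $A\times A'$ have their sum in a set of size at most $2^n$. Two applications of Cauchy--Schwarz show that $A$ contains at least $(\delta/2)^48^n$ additive quadruples. By Theorem~\ref{tools}(i), a coset of a subspace $H$ with $|H|\le2^n$ contains $2^{n-O(\Delta+1)}$ points of $A$.

These points have distinct first components. So the kernel of the first projection on $H$ has size $2^{O(\Delta+1)}$, and a coset of a complement of this kernel in $H$ still contains $2^{n-O(\Delta+1)}$ points of $A$. That coset lies in the graph of an affine map. Since the $r$ involved are popular, we may assume that $\rho_i=Pr+\text{const}$ on $S$, for some matrix $P$. By $\rho_i\to r$, the kernel of $P$ has dimension $O(\Delta+1)$.

\emph{Step 2: the same matrix acts on all pairs in $\mathcal L_i$.} For $(u,u^*)\in\mathcal L_i$ consider
\[
e=u^*+Pu=(\rho_i+u^*)+P(r+u)+\text{const}.
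\]
On $S$ this is a function of $(x,x')$, and also a function of $r+u$. Let $\mu_e$ and $\mu_e'$ be the densities of the values of $(x,x')$ and of $r+u$ that give $e$. Let $\delta_e$ be the density of the triples that give $e$. Since $(r+u,x,x')$ determines the triple, $\delta_e\le\mu_e\mu_e'$. Hence $\sum_e\sqrt{\delta_e}\le1$, and so $\max_e\delta_e\ge(\sum_e\delta_e)^2$. We may therefore assume that $u^*=Pu+\text{const}$ on $S$ for all pairs in $\mathcal L_i$.

\emph{Step 3: $P$ is close to a permutation matrix.} On a large set of pairs $(x,x')$ we now have $P(xx')+c_3=(Px+c_1)(Px'+c_2)$, with constant vectors $c_1,c_2,c_3$. An affine map has no more zeros than its linear part. Applying this in $x'$ and then in $x$ shows that $P(xx')=(Px)(Px')$ on a large set. By Theorem~\ref{tools}(ii) there are subspaces $V,V'$ of codimension $O(\Delta+1)$ with
\begin{equation}\label{forms}
\sum_t(P^{\mathsf T}c)_t\,x_tx'_t=\sum_tc_t\,(Px)_t(Px')_t\qquad(x,x'\in V,\ c\in V').
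\end{equation}
Choose $J,J'\subseteq[n]$ of size $n-O(\Delta+1)$ such that the functionals $x_t$, $t\in J$, are linearly independent on $V$, and so are the functionals $(Px)_t$, $t\in J'$. The $c\in V'$ with $\operatorname{supp}P^{\mathsf T}c\subseteq J$ and $\operatorname{supp}c\subseteq J'$ form a subspace of codimension $O(\Delta+1)$.

For such $c$, the ranks of the two bilinear forms in \eqref{forms} are the Hamming weights of $P^{\mathsf T}c$ and of $c$. These weights are therefore equal. Theorem~\ref{tools}(iii) gives a permutation matrix $P_i$ with $\operatorname{rank}(P+P_i)=O(\Delta+1)$. Each vector $(P+P_i)u$ takes only $2^{O(\Delta+1)}$ values. We may therefore assume that $u^*=P_iu+\text{const}$ on $S$ for all pairs in $\mathcal L_i$.

\emph{Step 4: there are few defects.} Use $P_1,\dots,P_k$ to define the structure. By induction over the steps, each track of a rule equals its intended value up to a constant. The last track is zero. Hence the matrix of each rule is constant on a large set of vectors $x$, and its rank is $O(\Delta+1)$. This gives $D\le K(\Delta+1)$.
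\end{proof}

\section{Permutation Tests of Polynomial Size}\label{tests}

\begin{Definition}
A \emph{test} is a list of generators together with a conjunction of clauses. Each clause is a disjunction of literals $wu=u$ or $wu\ne u$, where the $w$ are words in the generators and their inverses. Given permutations of a nonempty finite set $U$, a point $u\in U$ \emph{passes} if it satisfies all clauses.
\end{Definition}

Bowen, Chapman, Lubotzky and Vidick \cite{BCLV} turn tailored games into tests of permutations, with generators for every question. We need a test of polynomial size with an inverse polynomial gap. To obtain one, we combine their translation with two standard devices: routing networks, as in \cite{PS}, and the sortedness test of \cite{EKKRV}.

\begin{Lemma}\label{small}
From a Turing machine $TM$ one can compute a test in polynomial time with the following properties. If $TM$ halts, there are permutations for which every point passes. Otherwise, for all permutations, at least a fraction $1/\poly(|TM|)$ of the points fail.
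\end{Lemma}

\begin{proof}
We may let each point carry polynomially many bits. Indeed, a bit can be represented by an extra generator, the bit being $1$ where this generator moves the point. Any assignment of bits on $U$ is realized in this way on $U\times\{0,1\}$. Bits at a point $wu$ are read with conjugated words.

We may then impose any polynomial time condition on polynomially many bits and statements $wu=u$. For this we add one bit for each gate of a circuit, and clauses that check the gates. In particular we may use signed permutations, which act on the vectors $\pm e_u$.

\emph{The test.} Take the game of Theorem~\ref{bcv} and put $N=2^m$. A \emph{certificate} is a list of $2\Lambda$ equations $c\cdot\gamma=b$ in $\gamma\in\F^{2\Lambda}$. It is \emph{valid} for the seed $r$ if its solution set is nonempty, has constant readable bits, and has an affine basis in $\mathrm{Acc}_r$. Since the game is tailored, all solutions are then accepted. Validity can be checked in polynomial time.

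A point $u$ carries an address $\ad(u)\in\{0,\dots,N-1\}$, a certificate, and a key $\kappa^l(u)$ for each layer $0\le l\le2m-1$. Addresses are added modulo $N$. The generators are permutations $\theta_0,\dots,\theta_{m-1}$ and signed permutations $X^l_i$, $i\in[\Lambda]$. For $h$ with binary digits $h_j$, let $\theta^h$ be the ordered product $\prod_j\theta_j^{h_j}$. The \emph{table of $u$} consists of the records
\[
T^l_u(a)=\Big(\kappa^l(\theta^hu),\ \big((\theta^h)^{-1}X^l_i\theta^he_u\big)_{i\in[\Lambda]}\Big),\qquad h=a-\ad(u).
\]
Write $T\preceq T'$ if $T=T'$ or the key of $T$ is lexicographically smaller than that of $T'$. This relation is transitive. Let $Z_1,\dots,Z_{2\Lambda}$ be the $X^0_i$ followed by the $\theta_0^{-1}X^0_i\theta_0$, and let $Z^c$ be the ordered product $\prod_iZ_i^{c_i}$.

At a point $u$ with address $a$ we require the following, for all indices.
\begin{enumerate}
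\item[(T1)] $\ad(\theta_ju)=a+2^j$, $\theta_j\theta_{j'}u=\theta_{j'}\theta_ju$ and $\theta_j^2u=\theta_{j+1}u$, where $\theta_m$ is the identity. The image of $u$ under $X_i^0$ has address $a$.
\item[(T2)] The key of $T_u^0(a)$ is $x(a)$.
\item[(T3)] For $l\ge1$, if bit $j=j(l)$ of $a$ is $0$, then $T^l_u(a)$ and $T^l_u(a+2^j)$ are $T^{l-1}_u(a)$ and $T^{l-1}_u(a+2^j)$ in some order.
\item[(T4)] If $a+2^j<N$ as integers, then $T_u^{2m-1}(a)\preceq T_u^{2m-1}(a+2^j)$.
\item[(T5)] If $a=2r$, then $Z_i^2e_u=e_u$ and $Z_iZ_{i'}e_u=Z_{i'}Z_ie_u$, and the image of $u$ under $Z_i$ has the same address and certificate as $u$. The certificate is valid for $r$, and $Z^ce_u=(-1)^be_u$ for each of its equations $(c,b)$.
\end{enumerate}
The word in the last condition depends on the certificate. We check it with one auxiliary signed permutation for each equation and each partial product of $Z^c$. At $e_u$, each partial product must equal the preceding one, or $Z_i$ times the preceding one, according to the bit $c_i$ at $u$.

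\emph{$TM$ halts.} Take a permutation strategy of value $1$ on a basis $\Omega$. Put $U=\Omega\times\mathbb Z/N\mathbb Z$, and let $\theta_j$ add $2^j$ to the address. Sort the list of questions $x(a)$ in $2m-1$ steps, by Theorem~\ref{tools}(v). If the question $x$ is at address $a$ after $l$ steps, put $\kappa^l=x$ and $X^l_i=X_{x,i}$ on $\Omega\times\{a\}$. Then (T1) to (T4) hold.

At address $2r$, the map $c\mapsto Z^c$ is a representation of $\F^{2\Lambda}$. The pairs $(c,b)$ with $Z^ce_u=(-1)^be_u$ form a group that depends only on the orbit of $u$. Take generators of this group as the certificate of the orbit. For each solution $\gamma$, the eigenprojection $\E_c(-1)^{c\cdot\gamma}Z^c$ has a positive diagonal entry at $u$. So $\gamma$ has positive probability and is accepted. The readable bits are constant on the solution set, because their matrices are diagonal. The partial products are signed permutations, because certificates are constant on orbits. Thus (T5) holds.

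\emph{$TM$ does not halt.} Suppose that a fraction $\varepsilon$ of the points fail. Call a quantity \emph{small} if it is at most $\poly(|TM|)\,\varepsilon$. We construct a strategy in three steps.

\emph{Step 1: records depend essentially only on the question.} Choose $u$ and $a$ uniformly and independently. Then $h=a-\ad(u)$ is independent of $u$, so every point on the path from $u$ to $u'=\theta^hu$ is uniform. The word $\theta_j\theta^h$ is transformed into $\theta^{h+2^j}$ by $O(m^2)$ uses of the relations in (T1). Hence these permutations differ on a small fraction of $U$.

Except with small probability, therefore, $u'$ passes and has address $a$, and the records of $u$ at $a$ and at all $a+2^j$ arise from those of $u'$ by applying $(\theta^h)^{-1}$ to the vectors. Let $\phi(u)$ be the fraction of addresses at which the table of $u$ violates one of (T2) to (T4). We have shown that $\E_u\phi(u)$ is small.

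Fix $u$ and write $T=T_u^{2m-1}$ and $\phi=\phi(u)$. Call $a<a'$ an inversion of length $a'-a$ if $T(a)\not\preceq T(a')$. By transitivity and binary expansion, there are at most $m\phi N$ inversions of each length. Call an address regular if, for every $0\le j\le m$, it belongs to fewer than $2^j/8$ inversions of length at most $2^j$. At most $16m(m+1)\phi N$ addresses are not regular.

Let $a<a'$ be regular, and choose $j$ with $a'-a\le2^j<2(a'-a)$. Fewer than half of the addresses in $[a,a']$ form an inversion with $a$ or $a'$. Any other address in this interval shows that $T(a)\preceq T(a')$. So regular addresses with equal keys have equal records.

By (T3), a permutation of the addresses matches the first layer with the last one, up to $4m\phi N$ exceptions. Together with (T2), this shows that $T^0_u(a)$ is a function of $x(a)$ outside a set of $O(m^2)\phi N$ addresses. Now let $a$ be uniform, and let $a'$ be uniform subject to $x(a')=x(a)$. Then
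\begin{equation}\label{cons}
\Pr_{u,a,a'}\big[T_u^0(a)\ne T_u^0(a')\big]\text{ is small.}
\end{equation}

\emph{Step 2: signed permutations for each question.} Let $U_b$ be the set of points with address $b$. Restrict $(\theta^{a-b})^{-1}X_i^0\theta^{a-b}$ to the points of $U_b$ that it keeps in $U_b$, and extend the restriction to a signed permutation of $U_b$. Doing this for all $b$ gives a signed permutation $Y_{a,i}$ of $U$. By (T1), $Y_{a,i}e_u$ is the $i$th vector of $T_u^0(a)$ except with small probability. By \eqref{cons} and averaging, we can choose one address for each question $x$ so that its matrices, denoted by $Y_{x,i}$, have the same property: $Y_{x(a),i}e_u$ is the $i$th vector of $T_u^0(a)$ for all $i$, except with small probability.

Fix a seed $r$. Let $\tilde Z_1,\dots,\tilde Z_{2\Lambda}$ be the $Y_{x(2r),i}$ followed by the $Y_{x(2r+1),i}$. For $u\in U$ put $h=2r-\ad(u)$ and $u'=\theta^hu$. Call $u$ \emph{faithful} if $u'$ passes, has address $2r$, and $\tilde Z_ie_u=(\theta^h)^{-1}Z_ie_{u'}$ for all $i$. The fraction $\varepsilon_r$ of unfaithful points has small mean over $r$.

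The \emph{type} of $u$ consists of $\ad(u)$ and the certificate of $u'$. Each $\tilde Z_i$ preserves the type of a faithful point. Consider a word of length at most $l$ in the $\tilde Z_i$, which may depend on the type of the starting point $u$. If its path meets an unfaithful point, then the first such point has the type of $u$. This point and its position on the path determine $u$. So such a path meets an unfaithful point for at most a fraction $(l+1)\varepsilon_r$ of the $u$.

The word $Z^cZ^{c'}$ is transformed into $Z^{c+c'}$ by $O(\Lambda^2)$ swaps and cancellations. Apply the preceding observation to all intermediate words, and use (T5). We obtain
\begin{equation}\label{hom}
\tilde Z^c\tilde Z^{c'}e_u=\tilde Z^{c+c'}e_u
\end{equation}
outside a fraction $\poly(\Lambda)\varepsilon_r$ of the points, even if $c,c'$ depend on the type of $u$. In the same way, outside such a fraction, $\tilde Z^{c'}e_u=(-1)^be_u$ for all equations $(c',b)$ in the certificate of $u'$.

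\emph{Step 3: rounding.} For a question $x$ put $F_x(c)=\prod_iY_{x,i}^{c_i}$ and $\hat F_x(\gamma)=\E_c(-1)^{c\cdot\gamma}F_x(c)$. Let $x,y$ be the questions of the seed $r$. The Fourier transform of $c\mapsto\tilde Z^c$ is $W(\gamma)=\hat F_x(\gamma_0)\hat F_y(\gamma_1)$, where $\gamma=(\gamma_0,\gamma_1)$. By Parseval's identity, $\sum_\gamma\|W(\gamma)e_u\|^2=1$ and
\[
\sum_{\gamma:\,c'\cdot\gamma\ne b}\|W(\gamma)e_u\|^2=\tfrac14\,\E_c\big\|\tilde Z^{c+c'}e_u-(-1)^b\tilde Z^ce_u\big\|^2 .
\]
For faithful $u$, every rejected $\gamma$ violates an equation in the certificate of $u'$. Averaging over $u$ gives
\begin{equation}\label{rej}
\sum_{\gamma\notin\mathrm{Acc}_r}\|W(\gamma)\|_2^2\le\poly(\Lambda)\,\varepsilon_r .
\end{equation}

Put $\eta_x^2=\E_{c,c'}\|F_x(c)F_x(c')-F_x(c+c')\|_2^2$. By \eqref{hom}, both $\eta_x^2$ and $\eta_y^2$ are at most $\poly(\Lambda)\varepsilon_r$. The matrices $A_\gamma=\hat F_x(\gamma)\hat F_x(\gamma)^*$ sum to $I$. They are the Fourier coefficients of $c\mapsto\E_{c'}F_x(c+c')F_x(c')^*$. Hence $\sum_\gamma\|A_\gamma-\hat F_x(\gamma)\|_2^2\le\eta_x^2$, and so $\sum_\gamma\|A_\gamma\|_2^2\ge1-2\eta_x$. Theorem~\ref{tools}(iv) gives projections $P_{x,\gamma}$ that sum to $I$, depend only on $x$, and satisfy $\sum_\gamma\|\hat F_x(\gamma)-P_{x,\gamma}\|_2^2=O(\eta_x)$.

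Replace the two factors of $W(\gamma)$ by projections, one at a time. Since $\sum_\gamma\hat F_y(\gamma)\hat F_y(\gamma)^*=\sum_\gamma P_{x,\gamma}=I$, we get
\[
\sum_\gamma\|W(\gamma)-P_{x,\gamma_0}P_{y,\gamma_1}\|_2^2=O(\eta_x+\eta_y).
\]
The answer $\gamma$ has probability $\|P_{x,\gamma_0}P_{y,\gamma_1}\|_2^2$. By \eqref{rej} and averaging over $r$, the strategy has value at least $1-\poly(|TM|)\sqrt\varepsilon$. Its value is at most $1/2$, so $\varepsilon\ge1/\poly(|TM|)$.
\end{proof}

\section{A Universal Local System}\label{univ}

We now construct a local system in which a structure proposes the binary digits of a number and receives that number as its reward per block. The $k$th digit is paid on a fraction $2^{-k}$ of the blocks, and a fraction of the same order tests the first $2k$ digits. A false proposal at this stage gains only $O(4^{-k})$. By Lemma~\ref{small}, it causes defects on a fraction $2^{-k}/\poly$.

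\begin{Lemma}\label{universal}
There are a local system $\Sigma$ and a polynomial $L$ with the following property. For every program $\xi$ for a number $v\in(0,1)$ and every $p\ge L(|\xi|)$, there is a word $\zeta$ of length $p$ that satisfies (a) and (b) of Lemma~\ref{rigid} with $v$ and $L(|\xi|)$.
\end{Lemma}

\begin{proof}
\emph{The machine.} We use a fixed nondeterministic Turing machine with one one-sided tape and input $\xi$. Its \emph{row} after $j$ steps consists of the first $|\xi|+j$ cells, with the head and control state marked. The head is never on the last cell of a row. Each control state carries an \emph{instruction}, which is \textsc{idle} unless stated otherwise. In stage $k=1,2,\dots$ the machine does the following.
\begin{enumerate}
\item It guesses two bits $q_{2k-1},q_{2k}$. These are its only nondeterministic steps, and it keeps $q=q_1\cdots q_{2k}$ on the tape.
\item It writes down the test $\mathcal T_q$ of Lemma~\ref{small} for a machine that halts exactly when the binary fraction $0.q$ is less than $v$. Let $g_1,g_2,\dots$ be the generators of $\mathcal T_q$. The row is now longer than their number.
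\item It performs a \emph{run}, preceded and followed by an \textsc{idle} step. First it issues \textsc{read} with the head on cell $i$, for each $g_i$. Then it goes through the clauses. For each literal it issues \textsc{reset}, then \textsc{mul}$^\pm$ with the head on cell $i$ for each letter $g_i^{\pm1}$ of the word, from right to left, and then \textsc{fix} for $wu=u$ or \textsc{move} for $wu\ne u$. After each clause it issues \textsc{end}. All steps in between carry \textsc{keep}.
\item It makes one \emph{branching} step, with instruction \textsc{pay} if $q_k=1$ and \textsc{split} otherwise.
\end{enumerate}
Stage $k$ ends after $\poly(|\xi|+k)$ steps. Given permutations $g_i$, the \emph{register} $h_j$ at step $j$ of a run is $g_i$ after \textsc{read}, the identity after \textsc{reset}, $g_i^{\pm1}h_{j-1}$ after \textsc{mul}$^\pm$, and $h_{j-1}$ otherwise.

\emph{The system.} The generators are $z,a,b_0,b_1,\sigma,\tau$. A point is labelled as blank or as a \emph{cell}. A cell has a content, which is one entry of a row, and it may be marked \emph{first} and \emph{last}. It also has a header. The header says whether the cell is a \emph{base} cell, and it contains an instruction, a choice bit, a side in $\{0,1\}$, a flag in $\{0,1\}$ and a color in $[3]$. The word $\zeta$ is the initial row, with its ends marked, followed by empty symbols. The rules at a point $t$ are as follows.
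\begin{enumerate}
\item[(S1)] The point is a base cell exactly when its input symbol is not empty. In that case the input symbol gives its content and marks, and $at=zt$ unless $t$ is last. No cell is both first and last. If a cell holds the head, its instruction is that of the control state.
\item[(S2)] If $t$ is a non-last cell, then $at$ is a non-first cell with the same header.
\item[(S3)] Let $t$ be a non-base, non-last cell. Let $i\in\{0,1\}$ if its instruction is branching, and $i=0$ otherwise. Then $b_it$ is a cell with side $i$. It is first exactly when $t$ is first, and last exactly when $at$ is last. If $at$ is not last, then $b_iat=ab_it$. The content of $t$ results from one step of the machine, with the choice bit of $t$, applied to the contents of $b_it$ and of its neighbours under $a^{\pm1}$ within the marks. If $at$ is last, it holds an empty tape square.
\end{enumerate}
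The remaining rules apply to cells whose instruction belongs to a run.
\begin{enumerate}
\item[(S4)] The point $\tau t$ is a cell with the same marks and content as $t$. If $t$ is not last, then $\tau at=a\tau t$ and $b_0\sigma t=\sigma b_0t$. If $t$ is first, then $b_0^{-1}t$ is a first non-base cell.
\item[(S5)] If $t$ holds the head, then $\tau t$ equals $\sigma t$ for \textsc{read}, $t$ for \textsc{reset}, $\sigma^{\pm1}b_0^{-1}\tau b_0t$ for \textsc{mul}$^\pm$, and $b_0^{-1}\tau b_0t$ otherwise.
\item[(S6)] Let $t$ hold the head. Its flag is $0$ for \textsc{read} and \textsc{end}. For \textsc{end}, the flag of $b_0t$ is $1$. If $t$ has flag $1$ and $b_0t$ has flag $0$, then either the instruction is \textsc{fix} and $\tau t=t$, or it is \textsc{move} and $t,\tau t$ have different colors.
\end{enumerate}

\emph{Proof of (b).} Let $0.q_1q_2\cdots$ be the non-terminating binary expansion of $v$, and follow the computation with these guesses to the end of some stage $k_1$. Every prefix is less than $v$. So for every test that occurs, there are permutations for which all points pass. Choose $n_0$ so that, for every $k\le k_1$, the number $2^{-k}n_0$ is a multiple of the size of the set used for the test of stage $k$.

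Lay out $2^{1-k}n_0$ copies of each row of stage $k$ along $a$, except for the branching row, of which we take $2^{-k}n_0$ copies. The $n_0$ initial rows lie on the base cells. The other rows need at most $n_0\sum_k2^{1-k}\poly(|\xi|+k)\le n_0\poly(|\xi|)$ points, so they fit if $L$ is large enough.

Let $b_0$ send each non-last cell of a non-initial row to the same position in the same copy of the preceding row. At a branching row, let $b_0$ and $b_1$ send copy $j$ to copies $2j-1$ and $2j$ instead. Set the sides accordingly.

In a run, let the $g_i$ permute the copies so that all copies pass. On the rows of the run and the row before it, let $\sigma$ act on cell $i$ by $g_i$. On row $j$ of the run, let $\tau$ act by $h_j$. Elsewhere $\sigma$ and $\tau$ are the identity. Color the copies of row $j$ so that a copy moved by $h_j$ differs in color from its image. In each clause, raise the flag at the first true literal and lower it at \textsc{end}. Extend $a,b_0,b_1$ to permutations and leave all other points blank. Then $D=0$ and $R/n_0=0.q_1\cdots q_{k_1}$. This tends to $v$, so (b) follows once (a) is proved.

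\emph{Proof of (a): the forest.} Take any $\zeta$-structure. Call a first cell an \emph{origin}. Follow $a$ from an origin until a last cell or a defective point is reached. By (S2) this happens before the path meets any origin again, so the paths of different origins are disjoint. If the path contains no defective point, we call it a \emph{stick} and identify it with its origin. Otherwise the origin is \emph{broken}. At most $D$ origins are broken.

A non-base stick with origin $t$ has one or two \emph{children}, the origins $b_it$ of (S3). If a child is a stick, it is one cell shorter, and $b_i$ matches the two sticks position by position. The side determines $i$, so every origin has at most one parent. We obtain a forest. Its leaves are the broken origins and at most $n_0$ base sticks, which hold the initial row.

From each rewarded stick send one unit down the forest, halving it at each branching. A leaf receives $2^{-k}$ if its $k$th branching ancestor is rewarded, and so it receives at most $1$ in total. Hence $R$ is at most $2D$ plus the amount received by base sticks.

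The ancestors of a base stick spell a computation of the machine. If this computation has $k'$ branching steps, the stick receives $0.q_1\cdots q_{k'}$. Call a word $q$ \emph{false} if $0.q\ge v$. Suppose that the stick receives more than $v$, and let $k\le k'$ be least such that $q=q_1\cdots q_{2k}$ is false. Then it receives at most $v+4^{1-k}$.

Its ancestors then include a \emph{$q$-thread}. By this we mean a sequence of sticks that hold the rows of the run for $q$, each being the child of the next. The rows of this run display $q$, so only one computation leads to any of them. It has $k-1$ branching steps, and so at most $2^{k-1}$ base sticks lie below a thread. Writing $\Omega_q$ for the set of $q$-threads, we obtain
\begin{equation}\label{excess}
R\le vn_0+2D+\sum_{k\ge1}2^{1-k}\sum_{q\in\{0,1\}^{2k}\text{ false}}|\Omega_q| .
\end{equation}

\emph{Proof of (a): counting threads.} Fix $k$, and let $l=\poly(|\xi|+k)$ bound the lengths of the runs in stage $k$. Fix $j\le l$, and consider the sticks that hold the $j$th row of one of these runs. None is a descendant of another, because a computation contains only one run of stage $k$. So at most $D$ of them have no base stick below them.

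Each of the others has the required descendants down to the start of its run. By (S4) it also has the required ancestors up to the end of the run, unless $b_0^{-j'}$ sends its origin to a broken origin for some $j'\le l$. Hence all but $(l+1)D$ of these sticks lie on threads.

By (S4), $\tau$ sends the origin of the $j$th stick of a thread either to a broken origin or to a stick with the same row. In the second case it matches the cells position by position. It therefore induces a partial injection $\tau_j$ of each $\Omega_q$. Summed over $q$, at most $(l+2)D$ values of $\tau_j$ are undefined. Let $E_q$ be the total number of undefined values on $\Omega_q$, over all $j$. Then
\begin{equation}\label{undef}
\sum_qE_q\le l(l+2)D.
\end{equation}

Fix $q$. If cell $i$ is read at step $j$, extend $\tau_j$ to a permutation $g_i$ of $\Omega_q$. Suppose that $\tau_j\omega$ is defined. By (S5), $\sigma$ sends cell $i$ of $\omega$ to cell $i$ of $g_i\omega$ in row $j$. By $b_0\sigma=\sigma b_0$ in (S4), the same holds in every row of the run.

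Let $h_j$ be the registers for these $g_i$. We claim that $\tau_j\omega$ is defined and equals $h_j\omega$ for all but $2jE_q$ threads. This follows from (S5) by induction. At each step we lose at most $E_q$ threads because $\tau_j$ is undefined. At a step \textsc{mul}$^\pm$ we lose at most $E_q$ more, for which the required value of $g_i^{\pm1}$ comes from the extension.

Thus all but $2l^2E_q$ threads satisfy $\tau_j\omega=h_j\omega$ for every $j$. By (S6), the flag of a thread rises in every clause. For these threads the literal at which it rises is true, so they pass $\mathcal T_q$. If $q$ is false, Lemma~\ref{small} gives $|\Omega_q|\le\poly(|\xi|+k)E_q$. Now \eqref{excess} and \eqref{undef} give
\[
R\le vn_0+2D+D\sum_k2^{1-k}\poly(|\xi|+k)\le vn_0+L(|\xi|)D
\]
for a suitable polynomial $L$.
\end{proof}

\section{The Values of the Zero-Error Capacity}\label{values}

\begin{Theorem}\label{main}
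For a real number $\alpha\ge0$ the following statements are equivalent.
\begin{enumerate}
\item[A] $\alpha$ is lower semicomputable.
\item[B] $\alpha=C_0(\W)$ for a supermultiplicative 0-1 AVC $\W$ with memory one and known initial state.
\end{enumerate}
\end{Theorem}

\begin{proof}
B $\Rightarrow$ A follows from \eqref{fekete}, since each $M(\W,n)$ is found by a finite search.

For A $\Rightarrow$ B, a constant channel gives $\alpha=0$, so let $\alpha>0$. Take $\Sigma$ and $L$ from Lemma~\ref{universal}, and the constant $K$ of Lemma~\ref{rigid} for this $\Sigma$. For a large integer $\ell$ put
\[
p=Q=2^\ell,\qquad\nu=4^\ell,\qquad \beta=\nu\alpha-3p-p\log Q .
\]
Consider the integers $b\,2^e$ with $2^{\ell+1}\le b<2^{\ell+2}$ and $e\ge0$. The ratio of two consecutive ones is at most $1+2^{-\ell-1}$. For large $\ell$ we have $\beta>\ell+1$, so there is a largest such integer $B$ below $2^\beta$. Then
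\[
v=\frac{\beta-\log B}{\log(1+1/Q)}
\]
lies in $(0,1)$.

A program for $\alpha$ together with $\ell,b,e$ yields a program $\xi$ for $v$. The numbers $b$ and $e$ have $O(\ell)$ binary digits, so $|\xi|$ grows at most polynomially in $\ell$. Hence, for large $\ell$,
\[
p\ge L(|\xi|)\qquad\text{and}\qquad KL(|\xi|)\log(1+1/Q)\le1 .
\]
Lemmas~\ref{universal} and~\ref{rigid} give a dependency system with $c(\D)=\nu\alpha$. Lemma~\ref{channel} gives a supermultiplicative channel with $C_0(\W)=\alpha$.
\end{proof}

\begin{Corollary}\label{fixed}
There is a 0-1 AVC $\W$ with memory one and known initial state for which the following hold.
\begin{enumerate}
\item $C_0(\W)$ is not a computable number.
\item The set of rational $\lambda$ with $C_0(\W)<\lambda$ is not semi-decidable.
\item There is no recursive function $n(k)$ with $\frac1{n(k)}\log M(\W,n(k))\ge C_0(\W)-2^{-k}$ for all $k$.
\end{enumerate}
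\end{Corollary}

\begin{proof}
Apply Theorem~\ref{main} to $\alpha=\sum_{j\in H}4^{-j}$, where $H$ is the halting set. This number is lower semicomputable and not computable. A semi-decision procedure as in 2, or a function as in 3, would yield computable upper bounds that converge to $\alpha$.
\end{proof}

\begin{Remark}\label{ordinary}
With independent uniform states, the ordinary capacity $C$ of every channel \eqref{model} is computable. Discard the outputs at times $1,n+2,2n+3,\dots$. The remaining groups of $n$ outputs depend on disjoint sets of states. They form a DMC with rational transition probabilities, whose capacity $\Gamma_n$ can be computed from $n$. Each discarded output carries at most $\log|\mathcal Y|$ bits. Hence $\Gamma_n\le(n+1)C\le\Gamma_n+\log|\mathcal Y|$.
\end{Remark}

\section{Conclusion and Discussion}\label{concl}

Formula \eqref{fekete} forces the zero-error capacity to be nonnegative and lower semicomputable. Theorem~\ref{main} shows that, with one step of memory and a known initial state, it forces nothing else. Corollary~\ref{fixed} exhibits, in this model, the behaviour that Boche and Deppe \cite{BD} asked about. An algorithm lists codes whose rates tend to the capacity, but no algorithm lists converse bounds that do so.

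The known initial state is essential to the construction. If the receiver does not know $s_0$, then two state sequences in Lemma~\ref{channel} can start at $\top$ with different bits $i$, and all words become confusable. Our proof therefore says nothing about unknown initial states. It also does not decide whether the Shannon capacity of a graph can be non-computable, which is the original question of \cite{BD}. Finally, we do not know whether a channel that is not supermultiplicative can have a zero-error capacity that is not lower semicomputable.

\end{document}
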